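# d-dimensional Bin Packing in the Streaming Model: What Coins and Passes Are Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether randomness improves the approximation ratio of streaming algorithms when every item has to be packed. The input is a stream of $n$ items, each with $d$ weights from $\{0,\frac1\Delta,\dots,1\}$, where $d$ is fixed. The task is to estimate the least number of unit knapsacks that hold all items. An algorithm may use $(n\Delta)^{o(1)}$ passes and bits, and unlimited computation at the end.

For deterministic algorithms, the infimum of the achievable ratios is exactly $\tau(d)=\lfloor\frac12+\sqrt{d+\frac14}\rfloor$, and one pass suffices. For randomized algorithms it is $(\frac12+o(1))\sqrt d$ as $d$ grows. We achieve ratio $\frac12\sqrt d+O(d^{1/3})$ on streams without deletions, and we show that no ratio below $\tau(d)/2$ is possible. The full gain needs more than one pass, since randomized one-pass algorithms cannot go below $\tau(\lfloor d/2\rfloor)\approx\sqrt{d/2}$.

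## 1 Introduction

In the $d$-dimensional knapsack problem one selects a valuable set of items that fits into a single sack. In the companion problem, vector bin packing, no item may be left out and the number of sacks is minimized. An item is a non-zero vector $x\in\{0,\frac1\Delta,\dots,1\}^d$. A set $F$ of items is *feasible* if $\sum_{x\in F}x_s\le1$ for $s=1,\dots,d$. For a multiset $I$ of at most $n$ items we want to estimate

$$\mathrm{OPT}(I)=\min\{k : I \text{ can be partitioned into } k \text{ feasible sets}\}.$$

The items arrive as a stream, in the same order in every pass, and without deletions unless we say otherwise. An algorithm has *ratio* $\alpha$ if its output $A$ satisfies $\mathrm{OPT}\le A\le\alpha\,\mathrm{OPT}+1$. A randomized algorithm must achieve this with probability $2/3$. As in [6], the computation after the last pass is not charged. We treat $d$ and the accuracy $\epsilon$ as constants and write $L=\log(n\Delta)$.

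Ganguly and Sohler [10] found a barrier of order $\sqrt d$ for the knapsack problem. They round weights on a scale that is logarithmic near both $0$ and $1$. By coloring a conflict hypergraph, they show that a feasible set then fits into about $2\sqrt{2d}$ sacks. They also show that beating the factor $t$ in dimension $t(t-1)$ takes space polynomial in $\Delta$. This lower bound comes from set disjointness, so it survives both randomization and repeated passes.

Their hard instance hides $t$ compatible items among many useless ones. If all items must be packed, that tuple is worth only $t-1$ sacks. A hard instance must now contain compatible tuples throughout, and a random sample meets many of them. This suggests our question: *when every item must be packed, do coins lower the barrier, and by how much?*

For streaming vector bin packing, Cormode and Veselý [6] give asymptotic ratio $d+\epsilon$ in one deterministic pass, with space nearly linear in $d/\epsilon$. They point to the result of Bansal, Eliáš and Khan [2] that rounding to few item types cannot beat $d$. That obstacle disappears if the number of types may grow with $\log\Delta$. Indeed, applying the repacking of [10] to each sack already gives ratio $O(\sqrt d)$. Our concern is the leading constant and the resources on which it depends.

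**Contributions and Overview.** Let $\tau(d)=\lfloor\frac12+\sqrt{d+\frac14}\rfloor$, the largest integer $t$ with $t(t-1)\le d$. We prove the following for every fixed $d$.

| Algorithms | Ratio achieved | Passes × space is $\Delta^{\Omega(1)}$ for any ratio below |
|---|---|---|
| deterministic, any number of passes | $\tau(d)+\epsilon$ | $\tau(d)$ |
| randomized, one pass | $\tau(d)+\epsilon$ | $\tau(\lfloor d/2\rfloor)$ |
| randomized, any number of passes | $\frac12\sqrt d+O(d^{1/3})$ | $\tau(d)/2$ |

The first two rows use one pass and $L^{O(1)}$ bits (Theorem 1). The last uses $(\log L)^{O(1)}$ passes and $2^{(\log L)^{O(1)}}$ bits (Theorem 2). The lower bounds (Theorem 3) hold with $n=\Delta^{O(1)}$. Thus coins and passes together halve the ratio as $d\to\infty$, and neither does so alone. We do not determine the exact ratio in the middle row.

The factor two arises because a randomized multi-pass algorithm can account for items that fit together exactly in *pairs*, but not in triples. We arrange the sacks of an optimal packing in monotone sequences and move items along them. This is a multi-dimensional form of linear grouping [7], and it removes all rounding conflicts that do not lie on a directed cycle. A coloring lemma for digraphs then leaves only cycles of length two, using about $\frac12\sqrt d$ colors. The two items of such a cycle are glued together before rounding, and the best gluing is estimated by sampling. Pairing items through matchings with side constraints is an idea used offline in [2].

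All three lower bounds build on the two-dimensions-per-pair gadget of [10]. The randomized multi-pass bound also needs a communication lower bound for shuffled pairwise independent tuples, which we prove.

## 2 Rounded representation

Fix $0<\delta\le1/(4d)$, to be chosen in terms of $\epsilon$, and put $H=\lceil d/\delta\rceil$ and $\gamma=\delta/(2H)$. An item is *large* if one of its weights exceeds $\delta$, and *small* otherwise. Let $m$ be the number of large items. A feasible set has at most $H$ large items, so

$$m\le H\cdot\mathrm{OPT},\qquad \gamma m\le\delta\cdot\mathrm{OPT}.$$

The constants in the terms $O(\delta)$ and $O(\gamma m)$ depend on $d$ only.

A *grid* is a set of multiples of $1/\Delta$ in $[0,1]$ that contains $0$ and $1$. The grid $G_0$ is the two-sided scale of [10]. Besides $0$ and $1$, it has the points $g$ and $1-g$ for $g=(1+\gamma)^j/\Delta\le1$, $j\ge0$, each rounded down to a multiple of $1/\Delta$. Let $up_0$ round up to $G_0$. Then $|G_0|=O(\log\Delta)$, and every multiple $z$ of $1/\Delta$ in $[0,1]$ satisfies

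$$0\le up_0(z)-z\le\gamma\min(z,1-z).\tag{1}$$

We also use a grid $G\supseteq G_0$ that depends on the input, with rounding map $up\le up_0$. A *gap* is the open interval between consecutive points of $G$. We call $G$ *$\xi$-fine* if, in each dimension, each gap contains the weights of at most $\xi m$ large items. Both maps act on vectors coordinatewise.

**Definition 1.** *A* pairing *$M$ is a set of disjoint feasible pairs of large items. The rounded instance $I_M$ has the vector $up_0(x)$ for each small item $x$, the vector $up(x)$ for each unpaired large item $x$, and the single vector*

$$\min\{up(x)+up(y),\ up_0(x+y)\}$$

*for each pair $\{x,y\}\in M$. The minimum is taken coordinatewise.*

Rounding never decreases a weight, so $\mathrm{OPT}(I)\le\mathrm{OPT}(I_M)$ for every $M$.

**Lemma 1.** *Let $1/\xi$ and $B\ge2/\xi$ be at most $L^{O(1)}$. There is a deterministic one-pass algorithm with $L^{O(1)}$ bits, allowing deletions, that returns $m$ and the rounded small items. If $m\le B$, it also returns the large items. Otherwise it returns a $\xi$-fine grid with $|G|\le|G_0|+4d/\xi$, and upper estimates of the multiplicities in $I_\emptyset$ whose errors sum to at most $\gamma m$.*

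*Proof.* The rounded small items are counted in a histogram. For the large items we use the residue counters of [9]. Let $b=\lceil\log_2(\Delta+1)\rceil$. Every axis-parallel box is a disjoint union of at most $(2b)^d$ dyadic boxes, and these have $(b+1)^d$ shapes. Number the boxes of each shape by integers below $2^{bd}$. For each shape and each of the first $q$ primes, count the large items by the residue of their box number. Two distinct numbers collide for fewer than $bd$ primes. So the average over the primes overestimates the count of a dyadic box by at most $bdm/q$. Hence, for any $\zeta=L^{-O(1)}$, we can overestimate the count of every box by at most $\zeta m$.

If $m\le B$ and $\zeta B<1$, these estimates determine the large items. Otherwise take any multiset of $m$ vectors that is consistent with the estimates. Add to $G_0$ every $\lfloor\xi m/2\rfloor$-th order statistic of each of its coordinates. The resulting grid is $\xi$-fine if $\zeta\le\xi/2$. The large items with a given value of $up$ are those in a box, so the last claim holds if $\zeta|G|^d\le\gamma$. □

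The next two lemmas create room for rounding.

**Lemma 2.** *Let $F$ be feasible, and let $T_s$ be the weight of its small items in dimension $s$. One can remove small items of total $\ell_1$-norm at most $2d^2\delta$ from $F$ so that the remaining small items, after rounding, weigh at most $(1-\delta/2)T_s$ in every dimension $s$.*

*Proof.* For each $s$ with $T_s>0$, sort the small items by decreasing $x_s/\|x\|_1$. Remove the shortest prefix of weight at least $\delta T_s$ in dimension $s$. Without its last item, this prefix has less than a $\delta$ fraction of $T_s$. By the ordering, it then has at most a $\delta$ fraction of the total norm, which is at most $d$. The last item has norm at most $d\delta$. Finally, $(1+\gamma)(1-\delta)\le1-\delta/2$. □

We call the remaining rounded small items the *ballast* of $F$. Apply the lemma to every sack of an optimal packing. Each removed item has norm at most $1/2$ after rounding, so Next Fit on the norms packs all of them into $O(\delta)\mathrm{OPT}+1$ sacks.

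In particular, rounding only the small items raises the optimum to at most $(1+O(\delta))\mathrm{OPT}+1$. Both of our algorithms output the optimum of that instance when $m\le B$. *From now on we assume $m>B$*, where $B=L^{O(1)}$ is as large as we need.

**Lemma 3.** *Let $F$ be feasible, and let $z_1\ge\dots\ge z_H$ be the weights of its large items in dimension $s$, padded with zeros. Let $T'$ be the weight of its ballast in dimension $s$. For $j\in\{0,1,2\}$,*

$$up_0(z_1+\dots+z_j)+\sum_{i>j+1}up_0(z_i)+T'\le1 .$$

*Proof.* Put $u=z_1+\dots+z_j$, $Z=\sum_{i>j}z_i\le Hz_{j+1}$ and $f=1-u-Z-T_s\ge0$. By (1) and Lemma 2, the left side is at most

$$u+\gamma(Z+T_s+f)+(1+\gamma)Z-z_{j+1}+(1-\tfrac\delta2)T_s=1-(1-\gamma)f-(z_{j+1}-2\gamma Z)-(\tfrac\delta2-\gamma)T_s .$$

All three subtracted terms are non-negative. □

## 3 Conflict Graphs and their Colorings

Fix an optimal packing. Place the large items of each sack in *positions* $1,\dots,H$, padding with zero vectors that are discarded at the end. The *signature* of a sack records:

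- $up_0$ of the item in each position;
- $up_0$ of the sum of the items in each two positions;
- for each dimension $s$, the positions $a_s,b_s,c_s$ of the three heaviest items, in this order, with ties broken arbitrarily.

The number $\Sigma$ of signatures is $L^{O(1)}$ and does not depend on $G$. Let $\ell=\lceil H^2/\delta\rceil$.

**Definition 2.** *A* chain *is a sequence $F_1,\dots,F_\ell$ of sacks with the same signature and the following property. Let $x_{i,s}(r)$ be the weight in dimension $s$ of position $i$ of $F_r$. For every $i$ and $s$, the inequality*

$$up(x_{i,s}(r))\le x_{i,s}(r')$$

*holds either for all $r<r'$, in which case $i$ is* rising *in $s$, or for all $r>r'$, in which case $i$ is* falling *in $s$.*

**Lemma 4.** *There is $\xi=L^{-O(1)}$ such that, if $G$ is $\xi$-fine, all but $\delta\,\mathrm{OPT}/H$ of the sacks can be partitioned into chains.*

*Proof.* Call two sacks *close* if, for some position and dimension, their weights lie in the same gap. A sack is close to at most $Hd\xi m$ others. Let $R=\ell^{2^{Hd}}$. Among any $R(1+Hd\xi m)$ sacks of one signature we can greedily choose $R$, no two of them close.

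Apply the Erdős–Szekeres theorem once for each position and dimension. This leaves $\ell$ sacks along which all $Hd$ weights are weakly monotone. If $z\le z'$ do not lie in the same gap, then $up(z)\le z'$. So these sacks form a chain.

Remove chains as long as possible. Since $\xi m\ge1$, at most $2\Sigma RHd\xi m\le2\Sigma RH^2d\xi\cdot\mathrm{OPT}$ sacks remain. Take $\xi=\delta/(2\Sigma RH^3d)$. □

We fix this $\xi$. To repack a chain, we color its positions with $k$ colors and give each position $i$ an integer *shift* $\sigma(i)$ with $|\sigma(i)|\le2H$. We may also declare disjoint pairs of positions that have the same color and the same shift.

For each $r$ with $2H+2\le r\le\ell-2H-1$ and each color class $W$, we form a *new sack*. For every $i\in W$, it receives the item in position $i$ of $F_{r+\sigma(i)}$. The new sack of the first color also receives the ballast of $F_r$. The two items of a declared pair come from the same old sack, and we put them into the pairing $M$.

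In each chain, $O(H^2)=O(\delta)\ell$ items and ballasts are left over, and each gets a sack of its own. The same is done with the contents of the sacks outside the chains. Together with Lemmas 2 and 4, this shows that if all new sacks are feasible in $I_M$, then

$$\mathrm{OPT}(I_M)\le(k+O(\delta))\,\mathrm{OPT}+1 .\tag{2}$$

**Lemma 5.** *The new sack for $r$ and $W$ respects the capacity in dimension $s$ in each of the following cases.*

1. *$W$ does not contain both $a_s$ and $b_s$.*
2. *$W$ contains $a_s$ and $b_s$ but not $c_s$. Moreover, either $\{a_s,b_s\}$ is a declared pair, or some $r'$ satisfies $up(x_{i,s}(r+\sigma(i)))\le x_{i,s}(r')$ for both $i\in\{a_s,b_s\}$.*
3. *$up(x_{i,s}(r+\sigma(i)))\le x_{i,s}(r)$ for all $i\in W$.*

*Proof.* A rounded pair weighs no more than its two items rounded separately. Since the sacks of a chain share a signature, position $i$ contributes at most $up_0(x_{i,s}(r))$. Case 1 is therefore Lemma 3 for $F_r$, with $j=0$ or $j=1$.

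In Case 2, positions $a_s$ and $b_s$ together contribute at most $up_0$ of their sum in some sack of the chain. This value is part of the signature, so Lemma 3 applies with $j=2$.

In Case 3, the load is at most the original load of $F_r$. □

### Repacking without Pairs

The *conflict graph* of a chain is the multigraph on the positions with one edge $\{a_s,b_s\}$ for each dimension $s$. We need a case of the judicious partition theorem of Bollobás and Scott [4]. We include the proof because we use it for multigraphs.

**Lemma 6.** *A loopless multigraph with fewer than $t(t+1)$ edges has a $t$-coloring in which each class spans at most one edge.*

*Proof.* We use induction on $t$, the case $t=1$ being trivial. Take a $t$-coloring with the fewest monochromatic edges, and suppose that a class $U$ spans at least two edges. By minimality, each vertex of $U$ has at least as many edges to each other class as it has inside $U$.

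Let $W\subset U$ be maximal among the sets that span at most one edge. Adding any further vertex of $U$ shows that at least two edges inside $U$ meet $W$. So $W$ also sends at least two edges to each other class, and it meets at least $2t$ edges in all. Make $W$ a class and delete it. Fewer than $(t-1)t$ edges remain. □

**Theorem 1.** *For fixed $d$ and $\epsilon>0$, there is a deterministic one-pass algorithm with ratio $\tau(d)+\epsilon$ that uses $L^{O(1)}$ bits. It also handles deletions.*

*Proof.* We have $d<t(t+1)$ for $t=\tau(d)$. Color the conflict graph of each chain by Lemma 6, and declare no pairs. If a class spans the edge of dimension $s$, give its positions shift $-1$ if they are rising in $s$, and shift $+1$ otherwise. All other shifts are $0$. Case 3 of Lemma 5 covers that dimension, and Case 1 covers all others. So (2) holds for $I_\emptyset$ with $k=\tau(d)$.

The algorithm outputs the optimum for the overestimated multiplicities of Lemma 1. This lies between $\mathrm{OPT}(I_\emptyset)$ and $\mathrm{OPT}(I_\emptyset)+\gamma m$. Choose $\delta$ small enough. □

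### Repacking with Pairs

Our digraphs have no loops or repeated arcs, but they may have opposite arcs. A vertex set is *good* if every strong component of the subdigraph it induces has at most two vertices.

**Lemma 7.** *A digraph that cannot be partitioned into $k$ good sets has at least $4k^2-9k^{3/2}$ arcs. Hence a digraph with $e$ arcs can be partitioned into $\frac12\sqrt e+O(e^{1/4}+1)$ good sets.*

*Proof.* The bound is trivial for $k\le5$, and we use induction on $k$. Pass to a minimal induced subdigraph with no such partition, and let $\nu$ be its number of vertices. Any two vertices form a good set, so $\nu>2k$.

Every out-degree is at least $k$. Otherwise, partition the digraph without the vertex $v$ in question, and add $v$ to a class that contains none of its out-neighbors. This creates no cycle. In the same way, every in-degree is at least $k$.

*Case 1: there are disjoint two-element sets $U,U'$ with no arc from $U$ to $U'$.* Then $U\cup U'$ is good and spans at most $8$ arcs, so it meets at least $8k-8$ arcs. The remaining vertices cannot be partitioned into $k-1$ good sets. The number of arcs is thus at least

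$$8k-8+4(k-1)^2-9(k-1)^{3/2}\ge4k^2-9k^{3/2}.$$

*Case 2: there are no such sets.* Let $e_v$ be the number of vertices $u\ne v$ with no arc from $u$ to $v$. Then $\sum_v\binom{e_v}2\le\binom\nu2$, and Cauchy–Schwarz gives $\sum_ve_v\le\nu^{3/2}+\nu$. So there are at least $\nu^2-3\nu^{3/2}$ arcs. This expression increases for $\nu\ge6$, and at $\nu=2k$ it is at least $4k^2-9k^{3/2}$. □

**Lemma 8.** *There is a pairing $M$ for which (2) holds with $k=\frac12\sqrt d+O(d^{1/3})$, where the implied constant is absolute.*

*Proof.* Fix a chain, and split its positions into $g=\lceil d^{1/6}\rceil$ groups. We define a digraph on each group.

- If $a_s$ and $b_s$ lie in one group, join them by an arc. When one is rising in $s$ and the other is falling, the arc goes from the rising one to the falling one. Otherwise its direction is arbitrary.
- If $a_s,b_s,c_s$ lie in one group, add a directed triangle on them.

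For a uniformly random split, the expected number of arcs is at most $d/g+3d/g^2$. Fix a split with $e\le d/g+3d/g^2$ arcs, and apply Lemma 7 to each group with its own colors. By concavity, the number of colors is at most

$$\tfrac12\sqrt{ge}+O(g^{3/4}e^{1/4}+g)=\tfrac12\sqrt d+O(d^{1/3}).$$

In each color class, order the strong components topologically and give the $j$-th one shift $2j$. Declare each component of size two to be a pair.

Suppose that a class contains $a_s$ and $b_s$. It does not contain $c_s$, since it has no directed triangle. If $\{a_s,b_s\}$ is not a declared pair, then the shift at the tail of their arc is smaller by at least $2$ than the shift at its head. Choose $r'$ as follows, relative to the two indices $r+\sigma(a_s)$ and $r+\sigma(b_s)$:

- one above the larger index, if both positions are rising;
- one below the smaller index, if both are falling;
- strictly between the two indices otherwise.

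Then Case 2 of Lemma 5 applies. Case 1 covers the remaining dimensions. □

## 4 Estimating the Best Pairing

The pairing of Lemma 8 is too large to store. We first confine it to a graph of small degree and then estimate its value from a few neighborhoods in that graph. The first pass runs Lemma 1, so $G$ and $m$ are known.

The *label* of a feasible pair $(x,y)$ is $(up(x),up(y),up_0(x+y))$. There are $L^{O(1)}$ labels, and the label determines the rounded vector of the pair.

**Lemma 9.** *There is a random graph $\Gamma$ on the large items, described by $O(L)$ random bits, with the following properties.*

1. *Its edges are feasible pairs, and its maximum degree is $L^{O(1)}$.*
2. *One pass with $N\cdot L^{O(1)}$ bits finds all neighbors of $N$ given items.*
3. *For each fixed pairing $M$, with probability at least $0.9$, some matching $M'$ of $\Gamma$ has $\mathrm{OPT}(I_{M'})\le\mathrm{OPT}(I_M)+O(\gamma m)$.*

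*Proof.* Fix a label $(u,u',w)$, and consider large items $x,y$ with $up(x)=u$, $up(y)=u'$ and $y\le w$. Write $\Delta x_s$ and $\Delta(w_s-y_s)$ as binary strings of length $\lceil\log_2(\Delta+1)\rceil$. Then $x_s+y_s\le w_s$ exactly when the strings are equal, or, for some string $\pi$, the first begins with $\pi0$ and the second with $\pi1$.

A *block* is given by a label and, for each $s$, either a common string or a prefix $\pi$. Its *left* members are the items that satisfy the resulting conditions on $x$. Its *right* members are those that satisfy the conditions on $y$. A left member and a different right member form a feasible pair, whose rounded vector is at most the one determined by the label. Every pair of $M$ lies in a block with its own label, and we assign it to one. Each item belongs to at most $\Lambda=L^{O(1)}$ blocks, which can be computed from its weights.

Hash the stream positions to $J=\lceil\log_2n\rceil$ bits with a pairwise independent uniform hash function. For each block and each $j=0,\dots,J$, divide the members into $2^j$ *buckets* by the first $j$ bits of the hash. Put $D=4\Lambda/\gamma^3$. In each bucket with at most $\lceil D/\gamma\rceil$ members, join every left member to every different right member. This defines $\Gamma$, and Property 1 is immediate. For Property 2, collect the buckets of the given items and abandon any bucket that overflows.

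For Property 3, consider a block with $n'$ members to which $k'$ pairs are assigned. If $k'<\gamma n'/\Lambda$, give up these pairs. Over all blocks this loses at most $\gamma m$ pairs.

Otherwise take the least $j$ with $n'/2^j\le D$. If $j=0$, all $k'$ pairs are edges of $\Gamma$. If $j>0$, then

$$\lambda:=k'/2^j\ge\gamma D/(2\Lambda)=2/\gamma^2 .$$

Let $U$ and $U'$ count the left and right ends of the $k'$ pairs that fall in one bucket. Both have mean $\lambda$, and pairwise independence gives $\mathsf E|U-U'|\le\sqrt{2\lambda}\le\gamma\lambda$. By Markov's inequality, a given left end lies in an overflowing bucket with probability at most $\gamma$. So re-pairing these ends inside the buckets loses at most $2\gamma k'$ pairs in expectation.

In total at most $2\gamma m$ pairs are lost in expectation, and hence at most $20\gamma m$ with probability $0.9$. In a packing of $I_M$, each new pair can take the place of an old pair of its block. The items that lost their partners get sacks of their own. □

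Let $V$ be the set of non-zero vectors that can occur in a rounded instance, and let $K=|V|=L^{O(1)}$. Let $v(M)\in\mathbb Z^V$ be the vector of multiplicities of $I_M$.

Let $Y\subseteq[0,1]^V$ be the polytope of price vectors under which every feasible multiset of vectors from $V$ costs at most $1$. By duality, $\Phi(v)=\max_{y\in Y}y\cdot v$ is the value of the configuration linear program. Rounding up a basic solution gives

$$\Phi(v(M))\le\mathrm{OPT}(I_M)\le\Phi(v(M))+K .\tag{3}$$

The next lemma is a simple form of the rounding used for multi-budgeted matchings [5].

**Lemma 10.** *Every convex combination of vectors $v(M)$, for matchings $M$ of $\Gamma$, is within $\ell_1$-distance $O(K^2m^{3/4})$ of one such vector.*

*Proof.* Consider first $\lambda v(M)+(1-\lambda)v(M')$. The union $M\cup M'$ consists of paths and cycles. Delete $O(\sqrt m)$ edges so that each component has at most $\sqrt m$ vertices. This changes both vectors by $O(\sqrt m)$.

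Independently in each component, keep the edges of $M$ with probability $\lambda$, and those of $M'$ otherwise. The result is a matching. Each coordinate of its vector has the desired mean for the trimmed matchings, and variance at most $m^{3/2}$. So some outcome has error $O(Km^{3/4})$.

By Carathéodory's theorem, a general combination needs only $K+1$ matchings. Merge them one at a time. □

We use the following result of Harris [12, Theorem 1.3]. In the LOCAL model, on graphs with at most $n$ vertices, $O(\log n)$-bit identifiers and maximum degree $D'$, a deterministic algorithm finds a $(1+\gamma)$-approximate maximum weight matching in $\tilde O(\gamma^{-4}\log^2D'+\gamma^{-1}\log^*n)$ rounds. For $\Gamma$, this means that the matching edge at a vertex is determined by its neighborhood of radius $\rho=(\log L)^{O(1)}$. Simulating a local algorithm around sampled vertices goes back to Parnas and Ron [13].

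**Theorem 2.** *For fixed $d$, there is a randomized algorithm with ratio $\frac12\sqrt d+O(d^{1/3})$ for streams without deletions, where the implied constant is absolute. It uses $(\log L)^{O(1)}$ passes and $2^{(\log L)^{O(1)}}$ bits.*

*Proof.* Let $\Psi(y)=\min_My\cdot v(M)$, the minimum being over the matchings of $\Gamma$, and let $\Psi^*=\max_{y\in Y}\Psi(y)$. By the minimax theorem, $\Psi^*$ is the minimum of $\Phi$ over the convex hull of the vectors $v(M)$. The function $\Phi$ is $1$-Lipschitz in the $\ell_1$-norm. So (3) and Lemma 10 give

$$\mathrm{OPT}\le\Psi^*+K+O(K^2m^{3/4})\le\Psi^*+\gamma m,$$

provided $B=L^{O(1)}$ is large enough. In the other direction, (3) and Lemmas 8 and 9 give, with probability $0.9$,

$$\Psi^*\le(k+O(\delta))\,\mathrm{OPT}+1,$$

where $k$ is as in Lemma 8. It therefore suffices to estimate $\Psi(y)$ within $O(\gamma m)$ for all $y\in Y$ at once.

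Give each edge of $\Gamma$ a weight equal to the prices of its two rounded items minus the price of the rounded pair. Then $\Psi(y)$ is $y\cdot v(\emptyset)$ minus the maximum weight of a matching. The first term is known within $\gamma m$ by Lemma 1.

The edge weights are at most $2$. Replace negative weights by $0$ and round the others down to multiples of $\gamma$. This changes the maximum by at most $\gamma m$. The new weight of an edge depends only on its label, so only $2^{L^{O(1)}}$ weight functions arise as $y$ ranges over $Y$. For each of them, Harris's matching is within $\gamma m$ of the maximum.

Sample $q$ large items uniformly and independently. Collect their neighborhoods of radius $\rho$ by breadth-first search, with one pass per level. For each weight function, we can then compute the weight of the matching edge at each sampled item, taking $0$ if the item is unmatched. Multiply the average of these values by $m/2$. By Hoeffding's inequality, the result differs from the weight of the matching by more than $\gamma m$ with probability at most $2e^{-2\gamma^2q}$. So for a suitable $q=L^{O(1)}$, all estimates are accurate with probability $0.9$.

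The algorithm outputs the resulting estimate of $\Psi^*$ plus a suitable constant multiple of $\gamma m$. For small $\delta$, its ratio is at most $k+1$. It makes $\rho+O(1)$ passes and stores $L^{O(\rho)}$ bits. □

## 5 Lower Bounds: Coins and Passes versus Approximation Ratio

**Theorem 3.** *Fix $d$ and $\alpha\ge1$. Suppose that an algorithm with $P$ passes and $S$ bits has ratio $\alpha$ on all streams of $\Delta^{O(1)}$ items with positive weights. The exponent and all implied constants may depend on $d$ and $\alpha$.*

1. *If the algorithm is deterministic and $\alpha<\tau(d)$, then $PS=\Omega(\Delta)$.*
2. *If it is randomized and $\alpha<\tau(d)/2$, then $PS=\Omega(\Delta^{1/6})$.*
3. *If it is randomized, $P=1$ and $\alpha<\tau(\lfloor d/2\rfloor)$, then $S=\Delta^{\Omega(1)}$.*

In each proof, $t\ge2$ players supply consecutive parts of the stream. By writing the memory contents on a blackboard, they simulate the algorithm with $O(PS)$ bits. We take $\Delta$ large, and $\eta>0$ small in terms of $t$ and $\alpha$.

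A *test* belongs to two players. For each of a player's tests, each of that player's items specifies an interval in $\{1,\dots,q\}$. A one-point interval is called a *key*. The following lemma extends the gadget of [10].

**Lemma 11.** *Suppose that every two players share a test and that there are at most $d/2$ tests. For some $q=\Theta(\Delta)$, the players can privately give their items positive weights with the following property. A set is feasible exactly when it has at most one item per player and, for every test with both players represented, the two intervals intersect.*

*Proof.* Measure weights in units of $1/\Delta$. Let $c=\lfloor(\Delta-t+2)/2\rfloor$ and $q=\lfloor(c-1)/t\rfloor$, so that $2c+t-2\le\Delta<2c+t$. Each test has two dimensions. In these, an item of its first player with interval $[a,b]$ weighs $(c+ta,\ c-tb)$. An item of its second player with interval $[a',b']$ weighs $(c-tb',\ c+ta')$. All other weights are $1$.

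Two items of one player weigh more than $2c+t$ in some dimension. Now take a set with at most one item per player. If both players of a test are represented, its dimensions are within capacity exactly when $a\le b'$ and $a'\le b$. Otherwise their loads are at most $c+tq+t-1\le\Delta$. □

*Proof of Part 1.* We follow the fooling argument of Alon, Matias and Szegedy [1]. Let $t=\tau(d)$, with one test per pair of players. Put $a=\lceil2/\eta\rceil$ and $N=\lfloor q/a\rfloor$. By the Gilbert–Varshamov bound, there are $2^{\Omega(N)}$ words in $\{1,\dots,a\}^N$, any two of which agree in at most $\eta N$ places. A player holding the word $f$ inserts $N$ items. The $r$-th item has the key $(r,f(r))$ in all of its tests.

If all players hold the same word, then $\mathrm{OPT}=N$. If their words are pairwise distinct, all but $t^2\eta N$ items must be packed alone, so $\mathrm{OPT}\ge(1-t\eta)tN$. The algorithm separates these two cases.

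Suppose that $t$ different words each produce the same transcript when held by all players. By the rectangle property, that transcript also occurs when each player holds a different one of these words. This is impossible. Hence there are $2^{\Omega(N)}$ transcripts. □

### Randomized Algorithms with Many Passes

Let $\mu$ be a distribution on $\Omega^t$, for a finite set $\Omega$, whose coordinates are uniform and pairwise independent. In the input distribution $\mathcal D_j$, each player receives a *multiset* of $N$ elements of $\Omega$. Of these, $j$ are that player's coordinates of $j$ independent samples from $\mu$. The other $N-j$ are independent and uniform.

The next lemma is a rectangle argument in the style of Razborov [15]. A related multi-party problem, testing triangle-freeness, was studied in [8].

**Lemma 12.** *Fix $t$ and $\eta$, and let $j\le(1-\eta)N$. A blackboard protocol with $C\ge1$ bits distinguishes $\mathcal D_0$ from $\mathcal D_j$ with advantage $O(C^{3/2}/\sqrt N)$.*

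*Proof.* It suffices to bound the advantage between $\mathcal D_i$ and $\mathcal D_{i+1}$ by $O((C/u)^{3/2})$, where $i<j$ and $u=N-i\ge\eta N$. Fix the coins and the $i$ samples common to both distributions.

Represent the rest of each player's input as a sequence in $\Omega^u$. Under $\mathcal D_i$, these sequences have the uniform distribution $\mathsf P$. Under $\mathcal D_{i+1}$ we may take their distribution to be $\mathsf Q$, which places one sample of $\mu$ at independent uniform indices of the $t$ sequences.

A transcript corresponds to a rectangle $R=A_1\times\dots\times A_t$. Let $f_h$ be the density, relative to the uniform distribution on $\Omega$, of a random entry of a random sequence in $A_h$. Bayes' rule gives

$$\mathsf Q(R)=\mathsf P(R)\cdot\mathsf E_{z\sim\mu}\prod_hf_h(z_h).$$

By subadditivity and concavity of entropy,

$$\mathsf E[f_h\ln f_h]\le\theta_R:=\frac1u\ln\frac1{\mathsf P(R)} .$$

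We show in Appendix A that pairwise independence then implies

$$\mathsf E_{z\sim\mu}\prod_hf_h(z_h)\ge1-O(\theta_R^{3/2}).\tag{4}$$

The statistical distance between the transcripts is therefore

$$\sum_R(\mathsf P(R)-\mathsf Q(R))_+\le O(u^{-3/2})\sum_R\mathsf P(R)\ln^{3/2}\frac1{\mathsf P(R)} .$$

For every $x\ge0$, the rectangles with $\mathsf P(R)<2^{-C}e^{-x}$ have total probability at most $e^{-x}$. So the last sum is $O(C^{3/2})$. □

*Proof of Part 2.* Let $t=\tau(d)$, which is at least $3$, with one test per pair of players. Take a prime $p\in(q/2,q]$, let $\Omega=\mathbb F_p$, and put $N=\lfloor\sqrt{\eta p/(100t^3)}\rfloor$. Let $\mu$ be the distribution of $(\beta+\beta'i)_{i=1}^t$ for uniform $\beta,\beta'\in\mathbb F_p$. Its coordinates are uniform and pairwise independent.

For each element $a$ of its multiset and each $u\in\mathbb F_p$, player $i$ inserts an item. In the test shared with player $j$, this item has the key $u+aj\in\mathbb F_p$.

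*Case: the input is drawn from $\mathcal D_{\lfloor(1-\eta)N\rfloor}$.* Consider a sample $a_i=\beta+\beta'i$ of $\mu$ and any $\beta_0\in\mathbb F_p$. Take the item of player $i$ with $a=a_i$ and $u=\beta_0+\beta i$. Its key for player $j$ is

$$\beta_0+\beta(i+j)+\beta'ij .$$

This is symmetric in $i$ and $j$, as in Blom's key distribution scheme [3]. So these $t$ items fit together. As $\beta_0$ varies, all $tp$ items of the sample are packed into $p$ sacks. Hence $\mathrm{OPT}\le Np+t(\eta N+1)p$.

*Case: the input is drawn from $\mathcal D_0$.* Suppose that items of three players $i,j,l$ fit together. Adding their three key equations gives

$$a_i(j-l)+a_j(l-i)+a_l(i-j)=0 .$$

A given triple of elements satisfies this with probability $1/p$. The expected number of such triples is at most $t^3N^3/p\le\eta N/100$. So with probability $0.99$ they account for at most $3\eta Np$ items. Every other item lies in a sack with at most two items, and $\mathrm{OPT}\ge(t-3\eta)Np/2$.

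Since $\alpha<t/2$, the algorithm distinguishes the two distributions with constant advantage. Lemma 12 gives $PS=\Omega(N^{1/3})=\Omega(\Delta^{1/6})$. □

### Randomized Algorithms with One Pass

In one pass even pairs can be hidden, at the price of two tests for every two players. We use the Boolean Hidden Matching problem [11] in the form given by Verbin and Yu [16].

Alice has $x\in\{0,1\}^\nu$, where $4$ divides $\nu$. Bob has a perfect matching on $\{1,\dots,\nu\}$ and, for each edge $vv'$, the bit $w_{vv'}=x_v\oplus x_{v'}\oplus b$. The unknown bit $b$ is the same for all edges. A randomized one-way protocol that finds $b$ with probability $2/3$ must send $\Omega(\sqrt\nu)$ bits.

A public random permutation and mask turn any instance into a uniform one with the same $b$. By repetition, the same bound therefore holds for distinguishing uniform instances with any constant advantage.

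*Proof of Part 3.* Let $X=\{1,\dots,\nu\}\times\{0,1\}$. Alice knows the set $R=\{(v,x_v)\}$. Bob knows the permutation $\phi(v,r)=(v',r\oplus w_{vv'})$ of $X$, where $v'$ is the partner of $v$. We have $\phi(R)=R$ if $b=0$, and $\phi(R)=X\setminus R$ if $b=1$.

Fix a constant $h$ with $k=2^h\ge1/\eta$. For $\pi\in\{0,1\}^h$, let $\phi^\pi$ be the permutation of $X^h$ that applies $\phi$ in the coordinates where $\pi$ is $1$. If $b=1$, then every $s\in X^h$ has exactly one $\pi$ with $\phi^\pi(s)\in R^h$. If $b=0$, such a $\pi$ exists only for $s\in R^h$, which is a $1/k$ fraction of $X^h$.

*Points and lines.* Identify $X^h$ with a cyclic group. A *point* is a $k\times k$ matrix over this group with zero diagonal, whose rows and columns are indexed by $\{0,1\}^h$. A *line of direction $\pi$* is obtained by fixing all rows except row $\pi$. Along such a line, the sum of column $\pi$ is constant, and the other column sums take every combination of values exactly once.

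Bob's points are those whose column sums are $(\phi^\pi(s))_\pi$ for some $s\in X^h$. Each $s$ gives the same number of points. Every line contains exactly one of them, because the sum of column $\pi$ determines $s$. Alice's lines are, for each $\pi$, the lines of direction $\pi$ on which the sum of column $\pi$ lies in $R^h$.

Thus Alice's lines and Bob's points are equal in number, say $N$. If $b=1$, incidence is a perfect matching between them. If $b=0$, only a $1/k$ fraction of Bob's points lie on any of Alice's lines.

*Two tests express incidence.* Order the points lexicographically in two ways, reading the rows downwards and upwards. (Pătraşcu [14] uses this device to turn butterfly edges into rectangles.) The points that agree with a line of direction $\pi$ in all rows above $\pi$ form an interval in the first order. Those that agree with it in all rows below $\pi$ form an interval in the second order. A point is on the line exactly when it lies in both intervals. There are $(2\nu)^{hk(k-1)}$ points, and this is at most $q$ for a suitable $\nu=\Delta^{\Omega(1)}$.

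*The stream.* Let $t=\tau(\lfloor d/2\rfloor)$ and $T=\binom t2$, so that $2T\le d/2$ tests are available. Each pair $i<j$ of players gets an independent uniform instance, with $i$ as Alice and $j$ as Bob.

Every player inserts $N^T$ items, indexed by vectors in $\{1,\dots,N\}^T$ with one coordinate per pair of players. For a pair that contains the player, the coordinate selects one of the player's lines or points. This determines the item's intervals in the two tests of that pair. The other coordinates only create copies.

If $b=1$ in all instances, combining the $T$ perfect matchings packs all items into $N^T$ sacks. Suppose that $b=0$ in all instances. For all but a $t/k$ fraction of the items, none of the item's points lies on a line of the corresponding Alice. No two of these items fit together, so $\mathrm{OPT}\ge(1-t\eta)tN^T$.

The algorithm therefore distinguishes the two cases with advantage $1/3$. Change the $T$ bits one at a time. Some step, say for the pair $i<j$, has advantage at least $1/(3T)$. Generate all other instances with public coins. Alice simulates players $1,\dots,i$ and sends the memory to Bob, who simulates the rest. Hence $S=\Omega(\sqrt\nu)=\Delta^{\Omega(1)}$. □

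## A Derivation of inequality (4) in Lemma 12

Let $f_1,\dots,f_t$ be non-negative, pairwise independent random variables with $\mathsf Ef_h=1$ and $\mathsf E[f_h\ln f_h]\le\theta$. Write $f_h=1+g_h+b_h$, where

$$g_h=\min(f_h,2)-1\in[-1,1],\qquad b_h=(f_h-2)_+ .$$

The function $\psi(f)=f\ln f-f+1$ vanishes at $1$ together with its derivative. It has $\psi''\ge1/2$ on $(0,2]$ and $\psi'\ge\ln2$ on $[2,\infty)$. Hence $\psi(f_h)\ge(g_h^2+b_h)/4$, and so

$$\mathsf Eg_h^2\le4\theta,\qquad \mathsf Eb_h\le4\theta,\qquad \mathsf Eg_h=-\mathsf Eb_h .$$

Both $1+g_h$ and $b_h$ are non-negative. Dropping all terms with two or more factors $b_h$ gives

$$\prod_hf_h\ \ge\ \prod_h(1+g_h)+\sum_jb_j\prod_{h\ne j}(1+g_h).$$

Expand the right side and take expectations. The constant term is $1$. The linear terms cancel, since $\mathsf E(g_h+b_h)=0$. The remaining terms are of three kinds.

- A product $g_ig_j$ has expectation $\mathsf Eb_i\,\mathsf Eb_j\ge0$.
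- A product of three or more factors $g_h$ is at most $|g_ig_jg_l|$ in absolute value, for three of its indices. By Cauchy–Schwarz and pairwise independence,
$$\mathsf E|g_ig_jg_l|\le\|g_ig_j\|_2\|g_l\|_2=\|g_i\|_2\|g_j\|_2\|g_l\|_2\le(4\theta)^{3/2}.$$
- A product of $b_j$ with at least one factor $g_i$, $i\ne j$, has expected absolute value at most $\mathsf Eb_j\,\mathsf E|g_i|\le(4\theta)^{3/2}$.

There are at most $(t+1)2^t$ terms. Therefore $\mathsf E\prod_hf_h\ge1-(t+1)2^t(4\theta)^{3/2}$, which is (4).
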